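\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,algorithm,algorithmic}
\usepackage[numbers]{natbib}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\title{Optimal Full-Matrix Regret via Operator Monotone Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best possible full-matrix regret bound for online linear optimization, including its leading constant. For a comparator $u$ and gradient covariance $G=\sum_t g_tg_t^\top$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$, it is
\[
\Phi(u,G)=\inf_f\sqrt{u^\top f(G)u\;\sum_{i=1}^d\int_0^{\lambda_i}\frac{dx}{f(x)}},
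\]
where $f$ ranges over the positive operator monotone functions on $[0,\lambda_1]$. One algorithm has regret at most $\Phi(u,G)$ plus lower-order terms, for all $u$ and $G$ and on any closed convex domain. Conversely, for every pair $(u,G)$, an oblivious adversary forces regret $\Phi(u,G)-\tilde O(\sqrt{u^\top(I+G)u})$ on a rotated copy of that pair. Thus no rotation-invariant bound has a smaller leading term on any instance. The optimum can be strictly below the bound given by every concave preconditioner, including those of gradient descent, AdaGrad and Online Newton Step. The same function $\Phi$ gives the optimal self-normalized inequality for vector martingales.
\end{abstract}

\section{Introduction}

In online linear optimization, a learner repeatedly picks a point $w_t$ in a convex set $W\subset\R^d$ and then sees a loss vector $g_t$ with $\|g_t\|\le1$. Its regret against a comparator $u\in W$ is $R_T(u)=\sum_{t=1}^T\langle g_t,w_t-u\rangle$. Convex losses reduce to this case by taking subgradients. The worst-case regret is of order $\|u\|\sqrt T$ \citep{abrt}. Full-matrix algorithms try to do better by preconditioning with $G=\sum_{t=1}^Tg_tg_t^\top$, and their guarantees are functions of the pair $(u,G)$.

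Cutkosky \citep{varying} compares three such guarantees:
\begin{align}
\|u\|\sqrt{\tr G},\qquad \sqrt{\operatorname{rank}(G)\,u^\top Gu},\qquad \sqrt{u^\top G^{1/2}u\;\tr G^{1/2}}.\label{eqn:three}
\end{align}
They correspond to gradient descent, to Newton-type methods, and to full-matrix AdaGrad with its best learning rate. He obtains each of them, up to logarithms, from a general result on increasing sequences of norms, and shows by example that none dominates the others. This leaves a basic question. Is there a best full-matrix bound, and if so, which preconditioner attains it?

We show that there is one, and we compute it. Recall that $f$ is \emph{operator monotone} on an interval if $A\preceq B$ implies $f(A)\preceq f(B)$ for symmetric matrices of any size with spectra in that interval. Define
\begin{align}
\Phi(u,G)=\inf_f\sqrt{u^\top f(G)u\;\sum_{i=1}^d\int_0^{\lambda_i(G)}\frac{dx}{f(x)}},\label{eqn:phi}
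\end{align}
where $f$ is continuous, strictly positive and operator monotone on $[0,\lambda_1(G)]$. Write $\|u\|_M=\sqrt{u^\top Mu}$. Our first result is an algorithm that, for a user-specified $\epsilon>0$, guarantees
\begin{align}
R_T(u)\le\epsilon+\Phi(u,G)+\tilde O\left(\|u\|_{I+G}\right)+5\|u\|\sqrt{\log\det(I+G)}.\label{eqn:upper}
\end{align}
Our main result is the converse. For \emph{every} $u$ and $G$, an adversary can produce covariance $QGQ^\top$, for an orthogonal $Q$, in such a way that every algorithm suffers
\begin{align}
\E R_T(Qu)\ge\Phi(u,G)-\tilde O\left(\|u\|_{I+G}\right).\label{eqn:lower}
\end{align}
Hence every regret bound that depends only on $(u,G)$ and does not depend on the choice of orthonormal basis is at least (\ref{eqn:lower}) at every point. This holds even for an algorithm designed with a single pair $(u,G)$ in mind. In particular, the apparent trade-off among the bounds (\ref{eqn:three}) is not a real one.

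The coefficient of $\Phi$ is one in both directions. The term $\|u\|_{I+G}$ is of the order of the regret in a one-dimensional problem, in which the line through $u$ is known in advance. It is negligible when the effective dimension is more than polylogarithmic. The last term of (\ref{eqn:upper}) grows only logarithmically in $T$ for fixed $d$, and we prove that it too is necessary up to a logarithm.

The formula has several consequences. Every operator monotone preconditioner is optimal on some instance, and the best leading constant for the AdaGrad bound in (\ref{eqn:three}) is $\sqrt2$. On the other hand, the familiar preconditioners do not suffice. They are all concave functions of $G$, and there are simple instances on which a convex function with a pole at the top of the spectrum beats every concave one at leading order.

The tools behind the upper bound have a long history. Full-matrix methods go back to \citep{ons,adagrad,ms}. Gupta, Koren and Singer \citep{adareg} analyze general spectral preconditioners and use the operator monotonicity of matrix powers. Comparator-adaptive bounds involving the dimension or the log-determinant appear in \citep{blackbox,freegrad,fully}. If one ignores logarithms and takes $W=\R^d$, an upper bound like (\ref{eqn:upper}) can be assembled by running a log-determinant algorithm for each dyadic ridge parameter and adding the iterates, as in \citep{combining}. What is new here is the exact leading term and its optimality at every $(u,G)$. The lower bounds for regret that we know of concern the worst case over a class of instances \citep{abrt,luo}. The same is true of the lower bounds for self-normalized martingales in \citep{lattimore,cqrz}.

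Our lower bound has two steps. The adversary of Abernethy et al.\ \citep{abrt} plays orthogonally to the sum of the past gradients. We show that polylogarithmically many orthogonality constraints make the analyses of \emph{all} operator monotone preconditioners tight at once. We then solve exactly the nonconvex problem of choosing the best rotation in hindsight.

Section \ref{sec:prelim} fixes notation. Sections \ref{sec:upper} and \ref{sec:lower} establish (\ref{eqn:upper}) and (\ref{eqn:lower}). Section \ref{sec:compare} compares $\Phi$ with earlier bounds, and Section \ref{sec:conc} treats concentration.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and Setup}
The domain $W\subset\R^d$ is nonempty, closed and convex. The horizon $T\ge2$ is known, and $\|g_t\|\le1$ in the Euclidean norm. We set $G_t=\sum_{i\le t}g_ig_i^\top$ and $S_t=-\sum_{i\le t}g_i$, so that
\[
R_T(u)=\sum_{t=1}^T\langle g_t,w_t\rangle+\langle u,S_T\rangle.
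\]
Eigenvalues are listed in decreasing order, with $\lambda_{d+1}=0$. We set $\Phi(u,0)=0$. Rescaling $f$ shows that $\Phi(u,cG)=\sqrt c\,\Phi(u,G)$, and $f=1$ shows that $\Phi(u,G)\le\|u\|\sqrt{\tr G}$. The letter $C$ denotes absolute constants. The notation $\tilde O$ hides polylogarithmic factors in $T$, $d$ and $\|u\|/\epsilon$.

\subsection{Operator Monotone Functions}
It is convenient to work with $h=1/f$. Let $\cH_\mu$ be the set of reciprocals of continuous, strictly positive, operator monotone functions on $[0,\mu]$. For continuous $h$ put $\Psi_h(G)=\sum_i\int_0^{\lambda_i(G)}h(x)\,dx$. Then
\[
\Phi(u,G)=\inf_{h\in\cH_{\lambda_1(G)}}\|u\|_{h(G)^{-1}}\sqrt{\Psi_h(G)}.
\]
The building blocks of $\cH_\mu$ are $h_{\mu,0}=1$ and, for $\beta>0$,
\[
h_{\mu,\beta}(x)=\frac{\mu-x}{\mu+(\beta-1)x}=\frac1{1+\beta y},\qquad y=\frac x{\mu-x}.
\]
Each takes values in $[0,1]$ and reverses the semidefinite order on matrices with spectrum in $[0,\mu]$.

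\begin{Theorem}[L\"owner; adapted from \citep{ssv}, Theorems 7.3 and 12.17]\label{thm:loewner}
A function $h$ lies in $\cH_\mu$ if and only if $h=\int h_{\mu,\beta}\,d\nu(\beta)$ for a finite measure $\nu$ on $[0,\infty)$ with $\nu(\{0\})>0$. The total mass of $\nu$ is $h(0)$.
\end{Theorem}
This is the Stieltjes representation of the reciprocal of a positive operator monotone function on $(0,\infty)$, written in the variable $y$.

The derivative of $\Psi_h(A+sgg^\top)$ in $s$ is $g^\top h(A+sgg^\top)g$. So if $h$ reverses the semidefinite order and $0\preceq A\preceq A'=A+gg^\top\preceq\mu I$, then
\begin{align}
\|g\|^2_{h(A')}\le\Psi_h(A')-\Psi_h(A)\le\|g\|^2_{h(A)}.\label{eqn:sandwich}
\end{align}

\section{Adapting to the Best Preconditioner}\label{sec:upper}
We first give a version of the varying-norms bound of \citep{varying} that has leading constant one and handles many sequences of norms together. We then apply it to a grid of the functions $h_{\mu,\beta}$.

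\subsection{Varying Norms with Leading Constant One}
For each $j$ in a finite set, let $I\preceq H^j_0\preceq\dots\preceq H^j_T\preceq\kappa I$, where $H^j_t$ is available after round $t$. Put $\Gamma^j_t=\sum_{i\le t}\|g_i\|^2_{(H^j_{i-1})^{-1}}$. Let $c$ range over the powers of two in $[1/\kappa,8T]$, let $N$ be the number of pairs $(j,c)$, and define
\begin{align}
P_t(\theta)=\frac\epsilon N\sum_{j,c}\exp\left(\max_{\|v\|\le1/2}\left[\langle\theta,v\rangle-\frac c2\|v\|^2_{H^j_t}-2\|v\|^2_{I+G_t}\right]-\frac{\Gamma^j_t}{2c}\right).\label{eqn:potential}
\end{align}
Algorithm \ref{alg:learner} is Follow-the-Regularized-Leader with the conjugate of $P_t$ as regularizer. Exponential potentials and their conjugates are standard in parameter-free learning \citep{mo,freegrad,fully}, and summing potentials is the analogue of adding iterates \citep{combining}.

\begin{algorithm}
\caption{Many Varying Norms}\label{alg:learner}
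\begin{algorithmic}
\STATE{\bfseries Input:} domain $W$, $\epsilon>0$, matrix sequences $H^j_t$.
\FOR{$t=1\dots T$}
\STATE Set $\psi_{t-1}(w)=\sup_\theta\,\langle\theta,w\rangle-P_{t-1}(\theta)$.
\STATE Output $w_t\in\argmin_{w\in W}\psi_{t-1}(w)-\langle S_{t-1},w\rangle$ and receive $g_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{Lemma}\label{thm:many}
Algorithm \ref{alg:learner} guarantees $R_T(u)\le\epsilon+\psi_T(u)$ for all $u\in W$. For every $t\le T$ and every decomposition $u=\sum_ju_j$ with $u_j\in\R^d$,
\begin{align}
\psi_t(u)\le\sum_j\|u_j\|_{H^j_t}\sqrt{\Gamma^j_t}+6\sum_j\|u_j\|_{I+G_t}\log\left(e+\frac{4N\|u_j\|_{I+G_t}}\epsilon\right).\label{eqn:conjugate}
\end{align}
\end{Lemma}

\subsection{Choosing the Norms}
The cone $\cH_\mu$ is infinite dimensional, but mixing its building blocks corresponds to splitting the comparator, so a two-parameter grid is enough. Given $B\ge2$ and $\delta\in[1/B,1]$, let $\mathcal Z$ be the set of integer powers of $1+\delta$ in $[B^{-2},10B]$. The indices are the pairs $j=(\mu,\beta)$ with $\mu\in\mathcal Z$, $\mu\ge2$ and $\beta\in\mathcal Z\cup\{0\}$. We write $h_j=h_{\mu,\beta}$.

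\begin{Lemma}\label{thm:grid}
Let $G\succeq0$ and $\tr G\le B$. Every $u$ has a decomposition $u=\sum_ju_j$, using only indices with $\mu\ge\lambda_1(G)+2$, such that
\[
\sum_j\|u_j\|_{h_j(I+G)^{-1}}\sqrt{\Psi_{h_j}(G)}\le(1+\delta)\Phi(u,G)+5\|u\|\sqrt{\log\det(I+G)},
\]
and $\sum_j\|u_j\|_D\le C\log(B)\|u\|_D$ for every $D\succeq0$ that commutes with $G$.
\end{Lemma}

\begin{Theorem}\label{thm:upper}
Take $B=T$ and $\delta=1/T$. For $j=(\mu,\beta)$, set $H^j_t=h_j(I+G_t)^{-1}$ if $\lambda_1(G_t)+2\le\mu$, and $H^j_t=H^j_{t-1}$ otherwise. Then for every sequence of losses and every $u\in W$, Algorithm \ref{alg:learner} guarantees
\[
R_T(u)\le\epsilon+\Phi(u,G_T)+5\|u\|\sqrt{\log\det(I+G_T)}+C\|u\|_{I+G_T}\log(T)\log\left(T+\frac{\|u\|}\epsilon\right).
\]
For a coarser grid with $\delta\in[1/T,1]$, the same holds with $(1+\delta)\Phi$ in place of $\Phi$.
\end{Theorem}
\begin{proof}
Each sequence $H^j_t$ is increasing and lies between $I$ and $\kappa I$ for $\kappa=1+100T^2$. Suppose $\mu\ge\lambda_1(G_T)+2$. Since $G_t\preceq I+G_{t-1}$, inequality (\ref{eqn:sandwich}) gives
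\[
\Gamma^j_T=\sum_t\|g_t\|^2_{h_j(I+G_{t-1})}\le\sum_t\|g_t\|^2_{h_j(G_t)}\le\Psi_{h_j}(G_T).
\]
Insert the decomposition of Lemma \ref{thm:grid} into Lemma \ref{thm:many}, with $D=I+G_T$ and $N=O(\delta^{-2}\log^3T)$. For $\delta=1/T$, the excess $\delta\Phi\le\|u\|$ is absorbed by the last term.
\end{proof}

When $W=\R^d$, the output is $w_t=\nabla P_{t-1}(S_{t-1})$, which requires $N$ quadratic maximizations over a ball. For constant $\delta$ there are $O(\log^3T)$ of them. For general $W$, each round is a convex program.

\section{A Matching Lower Bound}\label{sec:lower}

\begin{Theorem}\label{thm:lower}
Let $u\in\R^d$, $G\succeq0$, $\Lambda=2d+\tr G$ and $T\ge\Lambda^C$. There is a finitely supported distribution over sequences $g_1,\dots,g_T$ with $\|g_t\|\le1$, and an orthogonal matrix $Q$ determined by the sequence, such that $G_T=QGQ^\top$ always and every algorithm has
\[
\E R_T(Qu)\ge\Phi(u,G)-C\|u\|_{I+G}\log^{3/2}\Lambda.
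\]
\end{Theorem}
The algorithm may know $u$, $G$ and the distribution, and may play anywhere in $\R^d$. It may also be randomized, provided that its outputs are integrable.

\begin{Corollary}\label{thm:anybound}
Suppose an algorithm guarantees $R_T(v)\le F(v,G_T)$ for all sequences and all $v$ with $\|v\|=\|u\|$, where $F\ge0$ is measurable and $T\ge\Lambda^C$. Then, for Haar measure on the orthogonal group,
\[
\int F(Qu,QGQ^\top)\,dQ\ge\Phi(u,G)-C\|u\|_{I+G}\log^{3/2}\Lambda.
\]
If $F$ is invariant under orthogonal changes of basis, the left side is $F(u,G)$.
\end{Corollary}
\begin{proof}
Rotate the distribution of Theorem \ref{thm:lower} by a fixed orthogonal $Q_0$. This bounds the expectation of $F$ at the pair $(u,G)$ rotated by $Q_0Q$. Now integrate over $Q_0$.
\end{proof}

For the rest of the construction assume $G\ne0$, put $\mu=\lambda_1(G)$, and write $h_\beta$ for $h_{\mu,\beta}$.

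\subsection{One Adversary for All Preconditioners}
Let $S$ and $A$ be the current values of $S_t$ and $G_t$. If the next gradient is orthogonal to both $S$ and $h_\beta(A)S$, then $\|S\|^2_{h_\beta(A)}$ grows by almost exactly the increment of $\Psi_{h_\beta}(A)$, whatever the sign of the gradient. Algorithm \ref{alg:adversary} imposes this for all $\beta$ in a small set $\mathcal N$, and rational interpolation extends the conclusion to every other $\beta$. The remaining freedom is used to steer the spectrum of $A$ towards that of $G$. Set
\[
m=\lceil8\log\Lambda\rceil,\qquad\mathcal N=\{0\}\cup\{e^{l/m}:l\in\mathbb Z,\ |l|\le m^2\},\qquad\rho^{-2}=4d(2m^2+1)e^{5m}.
\]
All choices in the algorithm other than the signs are made by a fixed rule.

\begin{algorithm}
\caption{Spectral Adversary}\label{alg:adversary}
\begin{algorithmic}
\STATE Set $S=0$, $A=0$, $U=\R^d$. The targets are $\lambda_2(G),\dots,\lambda_d(G),0$.
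\LOOP
\WHILE{for some $i$, $\lambda_i(A|_U)$ equals the $i$th largest remaining target}
\STATE Delete that target. Replace $U$ by the orthogonal complement in $U$ of a corresponding eigenvector.
\ENDWHILE
\STATE Stop if $\dim U\le|\mathcal N|$.
\STATE Choose a unit vector $v\in U$ orthogonal to $h_\beta(A)S$ for all $\beta\in\mathcal N$.
\STATE Take the largest $a\in(0,\rho]$ such that each $\lambda_i((A+a^2vv^\top)|_U)$ is at most the $i$th largest remaining target.
\STATE Play $g=\pm av$ with a fresh uniform sign. Set $S\gets S-g$ and $A\gets A+gg^\top$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\begin{Lemma}\label{thm:adversary}
For every outcome of the signs, Algorithm \ref{alg:adversary} stops within $d+\rho^{-2}\tr G$ rounds. At that time $\lambda_i(A)\le\lambda_{i+1}(G)$ for all $i\le d$, and for every $h\in\cH_\mu$,
\[
\|S\|^2_{h(A)}\ge\Psi_h(G)-h(0)-(2m^2+3)\int_0^\mu h(x)\,dx.
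\]
\end{Lemma}

\subsection{Rotating in Hindsight}
Algorithm \ref{alg:adversary} does not look at $u$. It remains to rotate $(u,G)$ so that $u$ correlates with $S$ while $G$ still dominates $A$. The next lemma solves this problem exactly. It explains both why operator monotone functions appear in $\Phi$ and why the relevant interval ends at $\lambda_1(G)$.

\begin{Lemma}\label{thm:rotate}
Let $A\succeq0$ satisfy $\lambda_i(A)\le\lambda_{i+1}(G)$ for all $i\le d$. Then for all $u,S\in\R^d$,
\[
\max\left\{\langle Qu,S\rangle:Q^\top Q=I,\ A\preceq QGQ^\top\right\}=\inf_{h\in\cH_\mu}\|u\|_{h(G)^{-1}}\|S\|_{h(A)}.
\]
\end{Lemma}
This is an orthogonal counterpart of Ameur's theorem on Hilbert couples \citep{ameur}, which constructs a contraction from resolvent inequalities. We deduce it from the following real, one-sided variant of the isotropic subspace theorem of Li and Sze \citep{lisze}. The \emph{index} of a symmetric bilinear form is the largest dimension of a subspace on which it is positive definite.

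\begin{Lemma}\label{thm:neutral}
Let $J$ and $M$ be symmetric bilinear forms on a real space of dimension $2d$, where $J$ has signature $(d,d)$.
\begin{enumerate}
\item[(a)] If $M-xJ$ has index at most $d$ for every $x\in\R$, then there is a $d$-dimensional subspace on which $J$ vanishes and $M$ is negative semidefinite.
\item[(b)] Let $z\ne0$ satisfy $J(z,z)=0$ and $M(z,z)\le0$. If $M-xJ$ has index at most $d-1$ on $\{y:J(y,z)=0\}$ for every $x\in\R$, then there is such a subspace containing $z$.
\end{enumerate}
\end{Lemma}

\begin{proof}[Proof of Lemma \ref{thm:rotate}]
Call the infimum $V$. Aligning eigenbases shows that a feasible $Q$ exists. For any feasible $Q$ and $h\in\cH_\mu$, Cauchy--Schwarz and operator monotonicity give
\[
\langle Qu,S\rangle\le\|Qu\|_{h(A)^{-1}}\|S\|_{h(A)}\le\|u\|_{h(G)^{-1}}\|S\|_{h(A)}.
\]
For the other direction we may assume that $u$ and $S$ are nonzero.

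We first find a vector $s$ such that
\begin{align}
\langle u,s\rangle\ge V,\qquad\|s\|=\|S\|,\qquad q_\beta(s):=\|s\|^2_{h_\beta(G)}-\|S\|^2_{h_\beta(A)}\le0\quad\text{for all }\beta\ge0.\label{eqn:target}
\end{align}
Fix $\varepsilon>0$ and finitely many values of $\beta$. Suppose no point of the hyperplane $\langle u,s\rangle=V$ has $q_\beta(s)<\varepsilon$ for all of them. The $q_\beta$ are convex, so by separation some convex combination $\sum p_\beta q_\beta$ is at least $\varepsilon$ on the hyperplane. For $0<c<\varepsilon/\|S\|^2$, the function $h=c+\sum p_\beta h_\beta\in\cH_\mu$ then satisfies $\|s\|_{h(G)}>\|S\|_{h(A)}$ on the hyperplane. But the minimum of $\|s\|_{h(G)}$ there is $V/\|u\|_{h(G)^{-1}}\le\|S\|_{h(A)}$, a contradiction.

The constraint for $\beta=0$ bounds $\|s\|$, so compactness gives a point $s$ of the hyperplane with all $q_\beta(s)\le0$. In particular $\|s\|\le\|S\|$. Let $e$ be a top eigenvector of $G$ with $\langle u,e\rangle\ge0$, and add a nonnegative multiple of $e$ to $s$ until $\|s\|=\|S\|$. Since $h_\beta(G)e=0$ for $\beta>0$, this proves (\ref{eqn:target}).

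Now let $J=I\oplus(-I)$, $M=A\oplus(-G)$ and $z=(S,s)$. Then $J(z,z)=0$. Also $M(z,z)\le0$, by the case $h_1(x)=1-x/\mu$ of (\ref{eqn:target}). We check the index condition of Lemma \ref{thm:neutral}(b) for
\[
K=M-xJ=(A-xI)\oplus(xI-G).
\]

Suppose $x\in[0,\mu]$, and let $i$ be the number of eigenvalues of $A$ greater than $x$. Then $i\le d-1$ and $\lambda_{i+1}(G)\ge x$. So at most $d-i-1$ eigenvalues of $G$ are less than $x$, and $K$ has index at most $d-1$ on the whole space.

Suppose $x\notin[0,\mu]$. Then $K$ is invertible with signature $(d,d)$. For $\beta=1-\mu/x>0$ and $\lambda\in[0,\mu]$,
\[
\frac1{\lambda-x}=\frac1{\mu-x}+\frac\mu{x(x-\mu)}h_\beta(\lambda),
\]
and the coefficient of $h_\beta$ is positive. By (\ref{eqn:target}), the nonzero vector $y=K^{-1}Jz$ therefore satisfies
\[
K(y,y)=S^\top(A-xI)^{-1}S-s^\top(G-xI)^{-1}s\ge0.
\]
If $K$ were positive definite on a $d$-dimensional subspace that is $J$-orthogonal to $z$, then $y$ would lie in the $K$-orthogonal complement of that subspace. The form $K$ is negative definite on that complement, a contradiction.

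Lemma \ref{thm:neutral}(b) now gives a $d$-dimensional subspace containing $z$ on which $J=0$ and $M\le0$. The two components of each vector in it have equal length, so it is a graph $\{(Qy,y):y\in\R^d\}$ with $Q$ orthogonal. Thus $Qs=S$ and $Q^\top AQ\preceq G$, and $\langle Qu,S\rangle=\langle u,s\rangle\ge V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Run Algorithm \ref{alg:adversary}. For $h\in\cH_\mu$ and $\tau>0$, define $\tilde h\in\cH_\mu$ by $1/\tilde h(x)=1/h(x)+\tau(1+x)$. Then $\tilde h\le h$ and $\tilde h(x)\le1/(\tau(1+x))$. Lemma \ref{thm:adversary} gives
\[
\Psi_{\tilde h}(G)\le\|S\|^2_{h(A)}+L/\tau,\qquad L=1+(2m^2+3)\log(1+\mu)=O(\log^3\Lambda).
\]
Using $\tilde h$ in the definition of $\Phi$,
\[
\Phi(u,G)^2\le\left(\|u\|^2_{h(G)^{-1}}+\tau\|u\|^2_{I+G}\right)\left(\|S\|^2_{h(A)}+L/\tau\right).
\]
Taking the infimum over $\tau$ yields $\Phi(u,G)\le\|u\|_{h(G)^{-1}}\|S\|_{h(A)}+\sqrt L\|u\|_{I+G}$. This holds for all $h$, so Lemma \ref{thm:rotate} provides $Q$ with
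\begin{align}
A\preceq QGQ^\top,\qquad\langle Qu,S\rangle\ge\Phi(u,G)-\sqrt L\|u\|_{I+G}.\label{eqn:sure}
\end{align}

Write $QGQ^\top-A$ as a sum of at most $d+\tr G$ outer products of vectors of length at most one. Play these vectors with fresh uniform signs, and then play zeros until round $T$. Both phases fit in $\Lambda^C$ rounds. Each $g_t$ has mean zero given the past, so the learner's expected loss is zero. The second phase does not change $\E\langle Qu,S_t\rangle$, so (\ref{eqn:sure}) proves the theorem.
\end{proof}

\subsection{The Cost of Large Gradients}
The log-determinant term in Theorem \ref{thm:upper} arises because the learner must choose its norm before it sees $g_t$. An adversary can exploit this by mixing slow drift with rare large steps.

\begin{Proposition}\label{thm:jumps}
If $G\succ0$ and $T\ge(\Lambda+1/\lambda_d(G))^C$, then Theorem \ref{thm:lower} also holds with the lower bound
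\[
\E R_T(Qu)\ge\frac{\|u\|}8\sqrt{\sum_{i\ge2}\min(1,\lambda_i(G))}.
\]
\end{Proposition}
Since $\log(1+x)\le\min(1,x)\log(e+T)$ on $[0,T]$, this matches the log-determinant term up to a factor $O(\sqrt{\log T})$ and an additive $\tilde O(\|u\|)$.

\section{Full-Matrix AdaGrad and Its Alternatives}\label{sec:compare}
The choices $f(x)=(x+\varepsilon)^\alpha$ with $\varepsilon\to0$, and $f(x)=x+\lambda$, give
\begin{align}
\Phi(u,G)^2\le\frac{u^\top G^\alpha u\;\tr G^{1-\alpha}}{1-\alpha},\qquad\Phi(u,G)^2\le\|u\|^2_{\lambda I+G}\log\det(I+G/\lambda)\label{eqn:special}
\end{align}
for all $\alpha\in[0,1)$ and $\lambda>0$. So Theorem \ref{thm:upper} recovers all of (\ref{eqn:three}) at once, up to logarithms and the identity regularization that is also present in \citep{varying}. It can be much better than all three. Take $G=\diag(d^3,d,1,\dots,1)$, let $u$ be the second basis vector, and let $T$ be polynomial in $d$, as in all examples in this section. Each bound in (\ref{eqn:three}) is at least $d$, while the choice $\lambda=d$ shows that our regret is $\tilde O(\sqrt d)$.

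The next proposition describes the size of $\Phi$ in general.
\begin{Proposition}\label{thm:size}
Let $\phi(x)=\sum_j\min(x,\lambda_j(G))$. Then
\[
u^\top\phi(G)u\le\Phi(u,G)^2\le2\log(1+\tr G)\,u^\top(I+\phi(G))u.
\]
\end{Proposition}
\begin{proof}
We have $\Psi_h(G)=\int h\,d\phi$. As $h$ is decreasing, $\Psi_h(G)\ge h(\lambda_i)\phi(\lambda_i)$ for each $i$, which gives the first inequality. For the second, use $f(x)=1+\sum_{\lambda_j>0}x\lambda_j/(x+\lambda_j)$. It is operator monotone and lies between $1+\phi/2$ and $1+\phi$.
\end{proof}
The ratio $\phi(x)/x$ is an effective dimension at scale $x$. Thus Theorems \ref{thm:upper} and \ref{thm:lower} agree to a factor $1+o(1)$, apart from $\epsilon$, whenever $u$ is supported on eigenvalues $x$ for which both $x$ and $\phi(x)/x$ exceed a fixed power of the logarithms.

Up to logarithms, then, many preconditioners are as good as the best one. At the level of the leading term, the whole cone is needed.
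\begin{Proposition}\label{thm:allneeded}
Let $1/f\in\cH_1$, $G=\diag(d,d-1,\dots,1)$, $s=(\sqrt1,\dots,\sqrt d)$ and $u=f(G/d)^{-1}s$. As $d\to\infty$, the function $x\mapsto f(x/d)$ attains the infimum (\ref{eqn:phi}) up to a factor $1+o(1)$, and the error terms in Theorems \ref{thm:upper} and \ref{thm:lower} are $o(\Phi(u,G))$.
\end{Proposition}
\begin{proof}
Every $h\in\cH_d$ is decreasing, so
\[
\|s\|^2_{h(G)}=\sum_ii\,h(\lambda_i)\le\sum_ii\int_{\lambda_{i+1}}^{\lambda_i}h(x)\,dx=\Psi_h(G).
\]
By Cauchy--Schwarz, $\Phi(u,G)\ge\langle u,s\rangle=u^\top f(G/d)u$. Both this quantity and $\Psi_{1/f(\cdot/d)}(G)$ are asymptotic to $d^2\int_0^1(1-x)/f(x)\,dx$. The error terms are $\tilde O(d^{3/2})$.
\end{proof}
Taking $f(x)=(x+\varepsilon)^\alpha$ and then $\varepsilon\to0$ shows that the factor $1/(1-\alpha)$ in (\ref{eqn:special}) cannot be improved by any algorithm. For $\alpha=1/2$, the best leading constant in the AdaGrad bound of (\ref{eqn:three}) is therefore $\sqrt2$.

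Finally, the bounded interval in (\ref{eqn:phi}) matters. Let $G=\diag(d,\dots,d,d/2)$ and let $u$ be the last basis vector. If $f$ is positive and concave, then $1/f$ is convex, and Jensen's inequality gives
\[
u^\top f(G)u\;\Psi_{1/f}(G)\ge(d-1)f(d/2)\int_0^d\frac{dx}{f(x)}\ge d(d-1).
\]
This covers every $f$ that is operator monotone on all of $[0,\infty)$, and in particular every bound in (\ref{eqn:special}). In contrast, $h=h_{d,1/5}$ has $1/h(d/2)=6/5$ and $\int_0^dh=\frac{20-5\log5}{16}d<\frac34d$. Using $h+\varepsilon$ with $\varepsilon\to0$ gives $\Phi(u,G)^2\le0.9\,d^2$. The error terms are only $\tilde O(\sqrt d)$, so the convex preconditioner $1+\frac x{5(d-x)}$ gives a strictly smaller leading term.

\section{Self-Normalized Concentration}\label{sec:conc}
In this section $x_t$ is predictable with $\|x_t\|\le1$, and the noise satisfies $\E[e^{a\xi_t}\mid\text{past}]\le e^{a^2/2}$ for all $a\in\R$. We write $S_t=\sum_{i\le t}\xi_ix_i$ and $G_t=\sum_{i\le t}x_ix_i^\top$. The standard confidence bound for adaptive regression \citep{aps} controls $\langle u,S_t\rangle$ by the ridge expression in (\ref{eqn:special}), plus a confidence term. The optimal replacement is $\Phi$. Because $x_t$ is known in advance, the two sides now match with only the one-dimensional error term.

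\begin{Theorem}\label{thm:conc}
For $p\in(0,1)$, with probability at least $1-p$, for all $t\le T$ and all $u\in\R^d$,
\[
\langle u,S_t\rangle\le\Phi(u,G_t)+C\|u\|_{I+G_t}\log(T)\log(T/p).
\]
Conversely, let $F$ be invariant under orthogonal changes of basis. Suppose that for every such process, with probability greater than $1/2$, we have $\langle u,S_T\rangle\le F(u,G_T)$ for all $u$. Then $F(u,G)\ge\Phi(u,G)-C\|u\|_{I+G}\log^{3/2}\Lambda$ for every $u$ and $G$ with $\Lambda^C\le T$.
\end{Theorem}

\section{Conclusion}
Among regret bounds that depend on the comparator and the gradient covariance in a basis-free way, there is a best one. Its leading term is $\Phi(u,G)$, the bound of the best operator monotone preconditioner in hindsight, and a single algorithm attains it on every closed convex domain. The lower bound does not prevent a basis-dependent bound, such as that of diagonal AdaGrad, from being smaller on particular instances. It does prevent it from being smaller on average over rotations.

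Two questions remain. First, we have not found the exact constant when the lower-order terms are comparable to $\Phi$, which happens in low effective dimension or when the comparator lies along small eigenvalues. Second, our algorithm needs a fine grid to reach leading constant one. It would be useful to track the optimal function $f$ directly, at the cost of a single full-matrix AdaGrad update per round.

\appendix
\section{Appendix Organization}
Sections \ref{app:many} and \ref{app:grid} prove the two lemmas behind the upper bound. Sections \ref{app:adversary}, \ref{app:neutral} and \ref{app:jumps} complete the lower bounds. Section \ref{app:conc} proves the concentration result.

\section{Proof of Lemma \ref{thm:many}}\label{app:many}
The function $P_t$ is convex and differentiable, and it grows superlinearly. Hence $\psi_t$ is finite and superlinear, and $w_t$ exists.

\paragraph{One step.} We claim that for every $\theta$,
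\begin{align}
P_t(\theta-g_t)\le P_{t-1}(\theta)-\langle g_t,\nabla P_{t-1}(\theta)\rangle.\label{eqn:step}
\end{align}
Fix a summand $(j,c)$ and write $H=H^j_{t-1}$. Let $q$ be the bracket in (\ref{eqn:potential}) at time $t-1$, and let $v$ be its maximizer. For another feasible $v'$, put $a=-\langle g_t,v\rangle$ and $z=-\langle g_t,v'-v\rangle$. Optimality of $v$ and $|z|\le\|v'-v\|$ give
\[
q(v')\le q(v)-\frac c2\|v'-v\|_H^2-2z^2.
\]
The bracket at time $t$ and argument $\theta-g_t$, evaluated at $v'$, is at most $q(v')+(a+z)-2(a+z)^2$. We also have
\[
z-\frac c2\|v'-v\|^2_H\le\frac{\|g_t\|^2_{H^{-1}}}{2c},\qquad2z^2+2(a+z)^2\ge a^2.
\]
The increment of $\Gamma^j_t/(2c)$ cancels the first of these terms. So the exponent increases by at most $a-a^2\le\log(1+a)$, where we use $|a|\le1/2$. The gradient of the summand is the summand times $v$, and (\ref{eqn:step}) follows.

\paragraph{Regret.} Let $L_t=\max_{w\in W}\langle S_t,w\rangle-\psi_t(w)$. By optimality of $w_t$, some $\theta\in\partial\psi_{t-1}(w_t)$ satisfies $\langle S_{t-1}-\theta,w-w_t\rangle\le0$ for all $w\in W$. Then $w_t=\nabla P_{t-1}(\theta)$ and $L_{t-1}=\langle S_{t-1}-\theta,w_t\rangle+P_{t-1}(\theta)$. For $w\in W$, the Fenchel--Young inequality and (\ref{eqn:step}) give
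\[
\langle S_t,w\rangle-\psi_t(w)\le\langle S_{t-1}-\theta,w_t\rangle+P_t(\theta-g_t)\le L_{t-1}-\langle g_t,w_t\rangle.
\]
Thus $\sum_t\langle g_t,w_t\rangle\le L_0-L_T$. Since $L_0\le P_0(0)=\epsilon$ and $L_T\ge\langle S_T,u\rangle-\psi_T(u)$, we obtain $R_T(u)\le\epsilon+\psi_T(u)$.

\paragraph{The conjugate.} Fix $j$ with $u_j\ne0$, and write $H=H^j_t$, $\Gamma=\Gamma^j_t$ and $b=\|u_j\|_{I+G_t}$. For $0<\eta\le1/(2b)$, take $v=\eta u_j$ in (\ref{eqn:potential}) and use $\frac\epsilon Ne^X\ge\frac1\eta(X-\log\frac N{\epsilon\eta})$. The $(j,c)$ summand of $P_t(\theta)$ is then at least
\[
\langle\theta,u_j\rangle-\left[\frac{\eta c}2\|u_j\|_H^2+\frac\Gamma{2\eta c}+2\eta b^2+\frac1\eta\log\frac N{\epsilon\eta}\right].
\]
Let $\tau=\sqrt{\max(\Gamma,1/\kappa)}/\|u_j\|_H$, let $c$ be the power of two in $[2\tau b,4\tau b)$, and let $\eta=\tau/c$. This value of $c$ is available because $1/\kappa\le\tau b\le\sqrt{T(T+1)}$. The first two terms in the bracket sum to at most $\|u_j\|_H\sqrt\Gamma+b$. The third is at most $b$, and the fourth is at most $4b\log(e+4Nb/\epsilon)$. Summing over $j$ and discarding the unused summands proves (\ref{eqn:conjugate}). This last argument used only $I\preceq H\preceq\kappa I$, $0\le\Gamma\le T$ and $G_t\preceq TI$. \qed

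\section{Proof of Lemma \ref{thm:grid}}\label{app:grid}
Write $\lambda=\lambda_1(G)$ and $\gamma=\log\det(I+G)$, so that $\sum_i\min(1,\lambda_i)\le2\gamma$. Let $\bar\mu>5B$ be the largest point of $\mathcal Z$. We call $\|u_j\|_{h_j(I+G)^{-1}}\sqrt{\Psi_{h_j}(G)}$ the cost of $u_j$.

If $\lambda\le1$, assign all of $u$ to the index $(\bar\mu,0)$, at cost $\|u\|\sqrt{\tr G}\le\|u\|\sqrt{2\gamma}$.

Now let $\lambda>1$. Assign $u_0=(I+G)^{-1}u$ to the index $(\bar\mu,\bar\mu)$. On $[0,B+1]$ we have $1+x\le1/h_{\bar\mu,\bar\mu}(x)\le1+2x$, so the cost of $u_0$ is at most $\|u\|\sqrt{3\gamma}$. It remains to split $u'=G(I+G)^{-1}u$.

\paragraph{Rounding.} Fix $\mu\in\mathcal Z$ with $\lambda+2\le\mu\le(1+\delta)(\lambda+2)$, and note that $\mu\le4B<\bar\mu$. For $\beta\ge0$, let $\hat\beta$ be the largest element of $\mathcal Z\cup\{0\}$ not exceeding $\beta$. Let $\omega=1$ if $\beta\le\bar\mu$, and $\omega=\bar\mu/\beta$ otherwise. We claim that for $x\in[0,\lambda]$,
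\begin{align}
\omega h_{\mu,\hat\beta}(x+1)\ge\Big(\frac x{x+1}\Big)^2h_{\lambda,\beta}(x),\qquad\omega h_{\mu,\hat\beta}(x)\le(1+\delta)h_{\mu,\beta}(x).\label{eqn:round}
\end{align}
By continuity we may take $0<x<\lambda$. For the first inequality, in both cases for $\omega$ the reciprocal of the left side is at most
\[
1+\beta\frac{x+2}{\lambda-x}\le\frac{x+2}x\cdot\frac1{h_{\lambda,\beta}(x)},
\]
and $x(x+2)\le(x+1)^2$. For the second, put $y=x/(\mu-x)\le B/2$. If $\beta>\bar\mu$, then $(1+\hat\beta y)/\omega\ge1+\beta y$. If $\beta\le\bar\mu$ and $\hat\beta>0$, then $\beta\le(1+\delta)\hat\beta$. If $\hat\beta=0$, then $\beta\le2B^{-2}$ and so $\beta y\le\delta$. Each case gives the claim.

Take $h=\int h_{\lambda,\beta}\,d\nu\in\cH_\lambda$ and define
\[
\hat h=\int\omega h_{\mu,\hat\beta}\,d\nu=\sum_j\nu_jh_j,
\]
keeping only the indices with $\nu_j>0$. Since $h_{\mu,\beta}(x)=h_{\lambda,\beta}(\lambda x/\mu)$, a change of variable gives $\Psi_{h_{\mu,\beta}}(G)\le(\mu/\lambda)\Psi_{h_{\lambda,\beta}}(G)$. So (\ref{eqn:round}) implies
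\[
\|u'\|_{\hat h(I+G)^{-1}}\le\|u\|_{h(G)^{-1}},\qquad\Psi_{\hat h}(G)\le(1+\delta)^2(1+2/\lambda)\Psi_h(G).
\]

\paragraph{Splitting.} Set $u_j=\nu_jh_j(I+G)\hat h(I+G)^{-1}u'$. These vectors sum to $u'$. By Cauchy--Schwarz, their total cost is at most
\[
\sqrt{\sum_j\frac{\|u_j\|^2_{h_j(I+G)^{-1}}}{\nu_j}}\sqrt{\sum_j\nu_j\Psi_{h_j}(G)}=\|u'\|_{\hat h(I+G)^{-1}}\sqrt{\Psi_{\hat h}(G)}.
\]
This is at most $(1+\delta)(1+1/\lambda)\|u\|_{h(G)^{-1}}\sqrt{\Psi_h(G)}$. Moreover $\Phi(u,G)/\lambda\le\|u\|\sqrt{\tr G/\lambda}\le\|u\|\sqrt{2\gamma}$. Since $\sqrt3+2\sqrt2<5$, any $h$ close enough to the infimum gives the first assertion.

For the second assertion, group the indices by dyadic ranges of $\beta$, with $\beta=0$ in its own group. There are $O(\log B)$ groups. Within a group $\mathcal I$, the functions $h_j$ agree up to a factor of two, so $\nu_jh_j/\hat h\le2\nu_j/\sum_{i\in\mathcal I}\nu_i$. Since $D$ commutes with $G$, it follows that $\sum_{j\in\mathcal I}\|u_j\|_D\le2\|u\|_D$. Finally, $\|u_0\|_D\le\|u\|_D$. \qed

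\section{Proof of Lemma \ref{thm:adversary}}\label{app:adversary}

\paragraph{The spectrum.} The algorithm maintains three properties: $U$ is invariant under $A$; the eigenvalues of $A$ on $U^\perp$ are the deleted targets; and the sorted eigenvalues on $U$ are at most the sorted remaining targets. Hence $\lambda_i(A)\le\lambda_{i+1}(G)$ at all times.

After the inner loop all the inequalities on $U$ are strict, so a step $a>0$ exists. Each round either increases $\tr A$ by $\rho^2$ or is followed by a deletion, which bounds the number of rounds. At the end at most $|\mathcal N|=2m^2+2$ targets remain. So all but at most $2m^2+3$ eigenvalues of $G$, counted with multiplicity, occur in $A$. For $h\ge0$ this gives
\begin{align}
\Psi_h(A)\ge\Psi_h(G)-(2m^2+3)\int_0^\mu h(x)\,dx.\label{eqn:missing}
\end{align}

For the final pair $(S,A)$, define the linear functional $E(h)=\Psi_h(A)-S^\top h(A)S$. We will show that $E(h_\beta)\le1$ for all $\beta\ge0$. Theorem \ref{thm:loewner} then gives $E(h)\le h(0)$ on $\cH_\mu$, which together with (\ref{eqn:missing}) proves the lemma.

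Each gradient is orthogonal to the current $S$, because $0\in\mathcal N$. So $\|S\|^2=\tr A$, and $|E(h)|\le2\Lambda\sup|h|$ for every continuous $h$.

\paragraph{The nodes.} Let $\beta\in\mathcal N$ be positive and write $h=h_\beta$. Consider one round, with $A'=A+gg^\top$. The vector
\[
v_\beta=(\mu I+(\beta-1)A)^{-1}S=\frac{S+(\beta-1)h(A)S}{\beta\mu}
\]
is orthogonal to $g$. Therefore $(\mu I+(\beta-1)A')v_\beta=S$, and
\[
h(A')S=(\mu I-A')v_\beta=(\mu I-A)v_\beta=h(A)S.
\]
This vector is also orthogonal to $g$, so
\[
\|S-g\|^2_{h(A')}=\|S\|^2_{h(A)}+\|g\|^2_{h(A')}.
\]
By (\ref{eqn:sandwich}), the contribution of this round to $E(h)$ lies between $0$ and
\[
g^\top(h(A)-h(A'))g\le\rho^2\tr(h(A)-h(A')).
\]
The traces telescope, and so $0\le E(h_\beta)\le\rho^2d$.

\paragraph{Between the nodes.} Write $\beta_l=e^{l/m}$ for $|l|\le m^2$, and let $\beta\in[e^{-m},e^m]$ be different from all $\beta_l$. We use a product in the style of Newman \citep{newman}:
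\[
R(y)=\prod_l\frac{1-\beta_ly}{1+\beta_ly},\qquad r=\frac1{R(-1/\beta)}=\prod_l\frac{\beta-\beta_l}{\beta+\beta_l}.
\]
We have $|R|\le1$ on $[0,\infty]$. At least $m$ nodes satisfy $|\log(\beta/\beta_l)|\le1$, and each contributes a factor at most $\tanh(1/2)<1/2$ to $|r|$. Hence $|r|\le2^{-m}$.

The function $(1-rR(y))/(1+\beta y)$ vanishes at infinity and has no pole at $-1/\beta$. Its partial fraction expansion is
\[
\frac{1-rR(y)}{1+\beta y}=\sum_l\frac{c_l}{1+\beta_ly},\qquad c_l=\frac{-2r}{1-\beta/\beta_l}\prod_{j\ne l}\frac{\beta_l+\beta_j}{\beta_l-\beta_j}.
\]
Since $|r|\le|1-\beta/\beta_l|$ and $\int_0^\infty\log\coth(x/2)\,dx=\pi^2/4$,
\[
|c_l|\le2\prod_{j\ge1}\coth^2\Big(\frac j{2m}\Big)\le2e^{\pi^2m/2}\le2e^{5m}.
\]
Substituting $y=x/(\mu-x)$ shows that $|h_\beta-\sum_lc_lh_{\beta_l}|\le2^{-m}$ on $[0,\mu]$. By the choice of $m$ and $\rho$,
\[
E(h_\beta)\le2\Lambda\,2^{-m}+2(2m^2+1)e^{5m}\rho^2d\le\tfrac14+\tfrac12.
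\]

\paragraph{Outside the nodes.} Use $1+\beta y\ge2\sqrt{\beta y}$ and $\int_0^\mu y^{\pm1/2}\,dx=\pi\mu/2$. These give
\[
\int_0^\mu h_\beta\le\frac\mu{\sqrt\beta},\qquad\int_0^\mu(1-h_\beta)\le\mu\sqrt\beta.
\]
Also $d\mu e^{-m/2}\le\Lambda^{-2}\le1/4$. If $\beta>e^m$, then $E(h_\beta)\le\Psi_{h_\beta}(A)\le1/4$. If $0\le\beta<e^{-m}$, then $h_{e^{-m}}\le h_\beta\le1$, so $E(h_\beta)\le E(h_{e^{-m}})+1/4\le1$. \qed

\section{Proof of Lemma \ref{thm:neutral}}\label{app:neutral}
In both parts, the hypotheses remain true if $M$ is replaced by some $M'\prec M$. The conclusions pass to the limit $M'\to M$, because the set of $d$-dimensional subspaces is compact.

\paragraph{(a)} The discriminant of the characteristic polynomial of $J^{-1}M$ is a nonzero polynomial in the symmetric matrix $M$, as one sees by taking $J$ and $M$ diagonal. So we may assume that $J^{-1}M$ has distinct eigenvalues. The space then splits into invariant lines, one for each real eigenvalue, and invariant planes, one for each conjugate pair. Because $J^{-1}M$ is self-adjoint for $J$, these pieces are mutually orthogonal for both forms. In particular, $J$ is nondegenerate on each piece.

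On a plane, every nonzero real combination of $M$ and $J$ is nondegenerate. By continuity all such combinations have the same signature. This set is closed under negation, so the signature is $(1,1)$. Choose a basis $e,e'$ with $J(e,e)=J(e',e')=0$ and $J(e,e')=1$. For $x=M(e,e')$, the form $M-xJ$ is diagonal with entries $M(e,e)$ and $M(e',e')$. One of these is negative, and we select the corresponding vector.

Suppose there are $d-n$ planes. Then the lines are spanned by vectors $e_1,\dots,e_n$ and $e'_1,\dots,e'_n$ with
\[
J(e_i,e_i)=1,\quad M(e_i,e_i)=a_i,\qquad J(e'_i,e'_i)=-1,\quad M(e'_i,e'_i)=-b_i,
\]
where we order $a_i$ and $b_i$ decreasingly. If $a_i>x>b_i$ for some $i$ and $x$, the index of $M-xJ$ would be at least $(d-n)+i+(n-i+1)=d+1$. Hence $a_i\le b_i$ for every $i$, and we select $e_i+e'_i$.

We have selected $d$ independent vectors that are mutually orthogonal for both forms. On each of them $J=0$ and $M\le0$. Their span is the required subspace.

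\paragraph{(b)} We may assume that $M(z,z)<0$. Then $Z=\{y:J(y,z)=M(y,z)=0\}$ is a complement of $\R z$ in $\{y:J(y,z)=0\}$. Since $z$ is a nonzero null vector of $J$, the form $J$ has signature $(d-1,d-1)$ on $Z$. Apply (a) in $Z$ and adjoin $z$, which is orthogonal to $Z$ for both forms. \qed

\section{Proof of Proposition \ref{thm:jumps}}\label{app:jumps}
Assume $d\ge2$ and $u\ne0$. Let $n=\max(2,\lceil4/\lambda_d(G)\rceil)$ and $p=1/n$. For $i\le\lfloor d/2\rfloor$, set $c_i^2=\min(1,\lambda_{i+1}(G)/2)$, and take mutually orthogonal planes with orthonormal bases $e_i,e'_i$.

The adversary spends at most $n$ rounds in each plane. In each round, with probability $p$, it plays a jump $g=c_i(e_i\pm e'_i)/\sqrt2$ with a uniform sign and leaves the plane. Otherwise it plays the small step $g=-pc_ie_i/(\sqrt2(1-p))$. Every gradient has conditional mean zero.

Let $v_i$ be whichever of $(e_i\pm e'_i)/\sqrt2$ is orthogonal to the jump, or either one if there was no jump. Only the small steps contribute to $\langle v_i,S\rangle$, so
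\[
\E\langle v_i,S\rangle=\frac{pc_i}{2(1-p)}\sum_{j=1}^n(1-p)^j=\frac{c_i}2\left(1-(1-p)^n\right)\ge\frac{c_i}4.
\]
Put $u'=\|u\|\sum_ic_iv_i/\sqrt{\sum_ic_i^2}$. Then $\E\langle u',S\rangle\ge\frac14\|u\|\sqrt{\sum_ic_i^2}$, and $\sum_ic_i^2\ge\frac14\sum_{i\ge2}\min(1,\lambda_i(G))$.

It remains to find $Q$. The matrix $G'=G-Guu^\top G/\|u\|_G^2$ is positive semidefinite, annihilates $u$, and has $\lambda_i(G')\ge\lambda_{i+1}(G)$. The sum $A$ of the outer products of the jumps annihilates $u'$ and has $\lambda_i(A)\le\lambda_i(G')/2$. Let $Q$ map $u$ to $u'$ and align the sorted eigenbases on their orthogonal complements. Then $A\preceq QG'Q^\top/2$. The small steps have total covariance at most $(2/n)I\preceq QGQ^\top/2$. So the total covariance is at most $QGQ^\top$, and we complete it with random signs as in the proof of Theorem \ref{thm:lower}. \qed

\section{Proof of Theorem \ref{thm:conc}}\label{app:conc}
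Use the grid with $B=T^3$ and $\delta=1/T$. Set $H^j_t=h_j(I+T^2G_t)^{-1}$ if $T^2\lambda_1(G_t)+2\le\mu$, and $H^j_t=H^j_{t-1}$ otherwise. These matrices are increasing and predictable, and we may take $\kappa=1+100T^6$. Define $P_t$ by (\ref{eqn:potential}) with $\epsilon=p$ and
\[
\Gamma^j_t=\sum_{i\le t}\|x_i\|^2_{(H^j_i)^{-1}}.
\]
Let $\bar P_t\ge P_t(S_t)$ be the value obtained by dropping the constraint $\|v\|\le1/2$. Its $(j,c)$ summand is
\[
\frac pN\exp\left(\frac12\|S_t\|^2_{M_t^{-1}}-\frac{\Gamma^j_t}{2c}\right),\qquad M_t=cH^j_t+4(I+G_t).
\]

Let $M=cH^j_t+4(I+G_{t-1})$. Then $M\succeq M_{t-1}$ and $M_t\succeq M+x_tx_t^\top$. Integrate the sub-Gaussian inequality with $a=\langle v,x_t\rangle$ against $\exp(\langle v,S_{t-1}\rangle-\|v\|^2_{M+x_tx_t^\top}/2)\,dv$, as in the method of mixtures \citep{aps}. This gives
\[
\E\left[\exp\left(\tfrac12\|S_t\|^2_{(M+x_tx_t^\top)^{-1}}\right)\,\middle|\,\text{past}\right]\le\sqrt{1+\|x_t\|^2_{M^{-1}}}\,\exp\left(\tfrac12\|S_{t-1}\|^2_{M^{-1}}\right).
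\]
The square root is at most $\exp((\Gamma^j_t-\Gamma^j_{t-1})/(2c))$. So $\bar P_t$ is a nonnegative supermartingale with $\bar P_0=p$. By Ville's inequality, with probability at least $1-p$ it never exceeds $1$. On that event $\langle u,S_t\rangle\le1+\psi_t(u)$ for all $t\le T$ and all $u$.

By homogeneity we may take $\|u\|=1$. For indices with $\mu\ge T^2\lambda_1(G_t)+2$, inequality (\ref{eqn:sandwich}) gives $\Gamma^j_t\le T^{-2}\Psi_{h_j}(T^2G_t)$. Lemma \ref{thm:grid}, applied to $T^2G_t$, therefore gives a decomposition with
\[
\sum_j\|u_j\|_{H^j_t}\sqrt{\Gamma^j_t}\le\left(1+\frac1T\right)\Phi(u,G_t)+\frac5T\sqrt{T\log(1+T^3)}\le\Phi(u,G_t)+C.
\]
Here we used that $G_t$ has rank and trace at most $T$. Inequality (\ref{eqn:conjugate}) still holds, by the last sentence of Section \ref{app:many}. Together with the second assertion of Lemma \ref{thm:grid} for $D=I+G_t$, it proves the upper bound.

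For the converse, the sequence in Theorem \ref{thm:lower} has the form $-g_t=\xi_tx_t$, with predictable $x_t$ and uniform signs $\xi_t$. Inequality (\ref{eqn:sure}) holds surely, and the second phase adds a conditionally symmetric quantity to $\langle Qu,S\rangle$. So $\langle Qu,S_T\rangle\ge\Phi(u,G)-\sqrt L\|u\|_{I+G}$ with probability at least $1/2$. This event must intersect the event that $\langle Qu,S_T\rangle\le F(Qu,QGQ^\top)=F(u,G)$. \qed

\end{document}
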